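\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{On the exact order of convergence of the randomized multiple row method for tall Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized multiple row method and its extension to inconsistent systems use an adaptive step size, which can be very long. The known convergence bounds take no advantage of the long steps. In this paper, we show that on a large class of Gaussian matrices these steps are worth at most a constant factor. Let the rows be independent centered Gaussian vectors whose covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ with $\sum_{j\ge8}\lambda_j^2\ge\delta\lambda_1^2$, and let each block contain $\tau$ rows. Almost surely, once the number of blocks is large enough, the mean-square convergence factor from every initial vector other than the solution lies between $1-C\mu$ and $1-c\mu$, where $\mu=\lambda_n/(\lambda_1+\tau^{-1}\sum_j\lambda_j)$. The constant $c$ is absolute and $C$ depends only on $\delta$, so the result is uniform in the dimension, the condition number, and the block size. A suitable constant step size attains the same order. The lower bound also holds for the extended method, on an open set of initial vectors.
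\end{abstract}

\section{Introduction}
Consider the overdetermined linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with least-squares solution $x^*=A^\dag b$. We write $b=b_R+b_N$, where $b_R=Ax^*$ lies in the range $\mathcal R(A)$. The randomized extended Kaczmarz method of Zouzias and Freris \cite{ZF} computes $x^*$ by two coupled iterations. A column iteration approximates $b_N$, and a row iteration solves the corrected system. Du, Si, and Sun \cite{DSS} gave a block version with a constant step size, the randomized extended average block Kaczmarz (REABK) method.

Wu, Liu, Wang, and Zuo \cite{WLWZ} replaced the constant step size by an adaptive one. Let $\{\mathcal I_i\}_{i=1}^s$ and $\{\mathcal J_j\}$ be partitions of the row and column indices, and put $A_i=A_{\mathcal I_i,:}$. Their extended randomized multiple row (ERMR) method draws $i$ with probability $p_i=\|A_i\|_F^2/\|A\|_F^2$, draws $j$ independently in the same way, and sets
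\begin{equation}\label{eq:ermr}
\left\{
\begin{array}{ll}
y^{(k+1)}=y^{(k)}-\dfrac{\|v_k\|^2}{\|A_{:,\mathcal J_j}v_k\|^2}A_{:,\mathcal J_j}v_k, & v_k=A_{:,\mathcal J_j}^Ty^{(k)},\vspace{1.5ex}\\
x^{(k+1)}=x^{(k)}+\dfrac{\|\eta_k\|^2}{\|A_i^T\eta_k\|^2}A_i^T\eta_k, & \eta_k=(b-y^{(k+1)}-Ax^{(k)})_{\mathcal I_i}.
\end{array}\right.
\end{equation}
Here $y^{(0)}\in b+\mathcal R(A)$, and an update is skipped if $v_k$ or $\eta_k$, respectively, vanishes. The second line alone, applied to a consistent system with $y^{(k)}=0$, is the randomized multiple row (RMR) method. The convergence factor obtained in \cite{WLWZ} for RMR is
\[
\rho_1=1-\frac{\sigma_{\min}^2(A)}{\beta^I_{\max}\|A\|_F^2},\qquad \beta^I_{\max}=\max_i\frac{\|A_i\|^2}{\|A_i\|_F^2}.
\]
For ERMR it is $\max\{\rho_1,\rho_2\}$, where $\rho_2$ is the column analogue of $\rho_1$. Zeng, Han, Su, and Xie \cite[Corollary 3.5 and Remark 3.7]{ZHSX} replaced the worst block by an average over the blocks. When $A$ has full column rank, their row factor is
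\begin{equation}\label{eq:rhobar}
\bar\rho=1-\lambda_{\min}\Big(\sum_{i=1}^s p_i\frac{A_i^TA_i}{\|A_i\|^2}\Big)\le\rho_1 .
\end{equation}

Both analyses bound the step size $\|\eta_k\|^2/\|A_i^T\eta_k\|^2$ from below by $1/\|A_i\|^2$. The actual step size can be as large as $1/\sigma^2_{\min}(A_i)$, and ERMR is faster than REABK in the experiments of \cite{WLWZ}. It is therefore natural to ask whether an analysis over many iterations could give a rate of a better order. Special matrices on which the step size is constant do not answer this question. One needs a lower bound for typical matrices with ill-conditioned blocks, where the iteration is nonlinear.

Several earlier results are related. Adaptive steps of this type were analyzed for block Kaczmarz methods by Necoara \cite{Nec}, and they are stochastic Polyak steps in the sense of Loizou et al.\ \cite{LVLL}. Both papers prove upper bounds. For constant step sizes, the saturation of the rate at a critical batch size is well understood \cite{JKKNS,MBB}. Collins-Woodfin et al.\ \cite{High} derived the high-dimensional limit of an idealized Polyak step with one sample per iteration.

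With a single block, RMR is the minimal error method. After a change of variables it becomes steepest descent, whose slow zigzag was explained by Akaike \cite{Aka}; see also \cite{For}. He et al.\ \cite{HGJUZ} proved that the rate of the deterministic Polyak method is attained on a special trajectory in the plane. They also showed that this trajectory can be unstable for shorter steps and is neutral for the step used in \eqref{eq:ermr}. Hence the deterministic theory does not tell us what random sampling does in the long run. We know of no previous lower bound that matches \eqref{eq:rhobar} for general covariances and all block sizes.

In this work, we prove such a bound for sufficiently tall Gaussian matrices, assuming that the eigenvalues of the covariance after the first seven are not negligible in the Frobenius norm. The starting point is Akaike's observation that a certain variance increases along steepest descent. Sampling destroys this property, in part because it adds a systematic shift to the reciprocal step size. We find two quantities that remain monotone under this shift and use them to control the average step size. A change of measure then turns this control into a lower bound for the error.

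Section \ref{sec:prep} describes the model and the law of one step. The main results are stated and proved in Section \ref{sec:main}. Section \ref{sec:ex} gives examples, including the synthetic matrices of \cite{WLWZ}, and Section \ref{sec:con} concludes. Some Gaussian estimates are deferred to the Appendix.

\section{Preparation}\label{sec:prep}
Let $\Sigma$ be positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\tau\ge1$. Let $A_1,A_2,\dots$ be independent $\tau\times n$ matrices with independent $\mathcal N(0,\Sigma)$ rows. The matrix $A$ consists of the first $s$ blocks, so that $m=s\tau$. It is drawn once and then held fixed, and expectations of errors refer to the choices made by the algorithm. We assume that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:hyp}
\sum_{j\ge8}\lambda_j^2\ge\delta\lambda_1^2,
\end{equation}
and we define
\[
\mu=\frac{\lambda_n}{\lambda_1+\tr(\Sigma)/\tau}.
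\]
For instance, \eqref{eq:hyp} holds with $\delta=1$ whenever $\|\Sigma\|_F^2\ge8\|\Sigma\|^2$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\lesssim$ depend only on $\delta$.

The row iteration is invariant under scaling of the system and orthogonal changes of variables. In the proofs we therefore take $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_1=1$, and we write
\[
\eps=\lambda_n,\quad r=\tr\Sigma,\quad T=\tr\Sigma^2,\quad \theta=r/\tau,\quad \nu=T/\tau .
\]
Then $1/\tau\le\nu\le\theta$ and $\mu=\eps/(1+\theta)$. Condition \eqref{eq:hyp} implies
\begin{equation}\label{eq:tails}
T_8:=\sum_{j\ge8}\lambda_j^2\ge\delta T/8,\qquad \sum_{j\ge8}\lambda_j\ge\delta r/8 .
\end{equation}
A scalar added to a matrix stands for that multiple of the identity.

With $H_i=A_i^TA_i$, one RMR step maps the error $e=x-x^*$ to
\[
R_i(e)=e-\frac{e^TH_ie}{\|H_ie\|^2}H_ie\qquad(R_i(e)=e\ \text{ if }H_ie=0).
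\]
This map is homogeneous and satisfies $\|R_i(e)\|\le\|e\|$. It is continuous, because the step has length at most $\|A_ie\|/\sigma_{\min}(A_i)$, where $\sigma_{\min}$ is the least nonzero singular value. For a continuous function $\varphi$, put
\[
\cP_s\varphi(e)=\sum_{i=1}^sp_i\varphi(R_i(e)),\qquad
\cP\varphi(e)=\frac{\E[\tr(H_1)\varphi(R_1(e))]}{\tau r}.
\]
Averages of independent, identically distributed continuous functions on a compact set converge uniformly almost surely if they have an integrable envelope \cite[Theorem 2]{Jen}. Consequently, almost surely,
\begin{equation}\label{eq:ulln}
\cP_s\varphi\to\cP\varphi\quad\text{uniformly on the unit sphere as }s\to\infty .
\end{equation}

For $e\ne0$, define the state $u=\Sigma^{1/2}e/\|\Sigma^{1/2}e\|$ and
\begin{gather*}
P=I-uu^T,\quad a=u^T\Sigma u,\quad \bar a=1-a,\quad h=(\Sigma-a)u,\quad V=\|h\|^2,\\
M=V+\theta,\qquad D=a-\eps+\theta,\qquad \bar N=V+\theta^2+\nu .
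\end{gather*}
Thus $a$ and $V$ are the mean and the variance of the eigenvalues under the weights $u_j^2$. In particular,
\begin{equation}\label{eq:elem}
u_1^2\bar a^2\le V\le(a-\eps)\bar a,\qquad M\le D,\qquad \bar N\le2M\ \text{ if }\theta\le1 .
\end{equation}
Let $\chi^2$ be chi-squared with $\tau$ degrees of freedom, and let $\xi\sim\mathcal N(0,P)$ be independent of it. Put
\begin{gather*}
\zeta=\xi/\chi,\quad g=u+\zeta,\quad w=\Sigma\zeta,\quad q=g^T\Sigma g,\quad t=q-a,\\
z=\Sigma g-qu=h-tu+w,\qquad N=\|z\|^2,\\
\omega=\frac{\chi^2q+(\tau-1)(r-a)}{\tau r},\qquad Y=-\frac{z_n}{q}=u_n-\frac{\eps g_n}{q}.
\end{gather*}

\begin{lemma}\label{lem:step}
We have $\cP\varphi(e)=\E[\omega\varphi(e')]$, where $\Sigma^{1/2}e'=-\|\Sigma^{1/2}e\|\,z/q$. In particular, $\E\omega=1$, the next state is $u'=-z/\sqrt N$ if $z\neq0$, and $e_n'=e_nY/u_n$ if $u_n\ne0$.
\end{lemma}

\begin{proof}
Write $A_1=G\Sigma^{1/2}$ with $G$ standard Gaussian. The matrix $GP$ is independent of $Gu$, and its law is invariant under left rotations. Rotating $Gu$ onto the first axis gives, in law,
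\begin{equation}\label{eq:H}
H_1=\Sigma^{1/2}\Big(\chi^2gg^T+\sum_{l=2}^\tau\xi^{(l)}(\xi^{(l)})^T\Big)\Sigma^{1/2},
\end{equation}
where the $\xi^{(l)}$ are independent copies of $\xi$. Hence $H_1e=\chi^2\|\Sigma^{1/2}e\|\Sigma^{1/2}g$ and $e^TH_1e=\chi^2e^T\Sigma e$, which gives $e'$. Averaging $\tr(H_1)/(\tau r)$ over the $\xi^{(l)}$ gives $\omega$.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:mom}
Under \eqref{eq:hyp}, for every $\tau$ and every $u$,
\[
\Big\|\frac{1}{\chi^2(q-\eps)}\Big\|_{L^3}\lesssim\frac1{\tau D},
\qquad
Z:=\E[\omega|Y|]\ge|u_n|\Big(1-\frac{C\eps}{D}\Big).
\]
\end{lemma}

Thus $1/D$ plays the role of the step size. It can be as large as $1/\theta$, and our task is to show that its long-run average is bounded independently of $\theta$.

\section{A matching lower bound for the multiple row methods}\label{sec:main}

\subsection{The main results}

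\begin{theorem}\label{thm:rmr}
There are an absolute constant $c>0$ and a constant $C=C(\delta)$ with the following property. Let $\Sigma$ satisfy \eqref{eq:hyp} and let $\tau\ge1$. Almost surely, for all sufficiently large $s$, the errors $e^{(k)}=x^{(k)}-x^*$ of RMR on any consistent system with matrix $A$ satisfy
\begin{equation}\label{eq:main}
1-C\mu\le\liminf_{k\to\infty}\big(\E\|e^{(k)}\|^2\big)^{1/k}
\le\limsup_{k\to\infty}\big(\E\|e^{(k)}\|^2\big)^{1/k}\le\bar\rho\le1-c\mu
\end{equation}
for every $x^{(0)}\ne x^*$. Moreover, for every $k\ge1$,
\begin{equation}\label{eq:finite}
(1-C\mu)_+^k\le\sup_{e^{(0)}\ne0}\frac{\E\|e^{(k)}\|^2}{\|e^{(0)}\|^2}\le(1-c\mu)^k .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:ermr}
Under the same assumptions, the following holds almost surely for all sufficiently large $s$. For every $b$, every column partition, and every $y^{(0)}\in b+\mathcal R(A)$, there is a nonempty open set of vectors $x^{(0)}$ from which ERMR satisfies
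\[
\limsup_{k\to\infty}\big(\E\|x^{(k)}-x^*\|^2\big)^{1/k}\ge1-C\mu .
\]
If $y^{(0)}=b_N$, this holds for every $x^{(0)}\ne x^*$.
\end{theorem}

The threshold for $s$ is random and depends on $\Sigma$ and $\tau$. Two remarks relate the theorems to the known factors and to REABK.

\begin{remark}\rm
Blocks arbitrarily close to rank one occur with positive probability. Hence $\beta^I_{\max}\to1$ and $1-\rho_1\to\eps/r$ as $s\to\infty$. Since $\mu=(\eps/r)\,\tau r/(\tau+r)$, the gap $1-\rho_1$ can be enlarged by a factor of order $\min\{\tau,r\}$ and by no more. The averaged factor \eqref{eq:rhobar} already achieves this order. The same lower bound applies to any factor that replaces $\max\{\rho_1,\rho_2\}$ for ERMR, whatever the column partition.
\end{remark}

\begin{remark}\label{rem:const}\rm
The row step of REABK is $e\mapsto e-\alpha H_ie/\tr H_i$. By \eqref{eq:H},
\[
\E\frac{\|H_1e\|^2}{\tr H_1}=e^T\Sigma e\;\E\frac{\chi^4q}{\tr H_1}\lesssim\frac{\tau+r}{r}\,e^T\Sigma e .
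\]
Indeed, the last expectation equals $1$ for $\tau=1$. For $\tau\ge2$ we have $\E[\chi^4q]\lesssim\tau(\tau+r)$, and the contribution of the $\xi^{(l)}$ to $\tr H_1$ has reciprocal mean $\lesssim1/(\tau r)$ by Lemma \ref{lem:ball} and \eqref{eq:tails}. In the limit $s\to\infty$, one step therefore reduces the mean-square error by at least $(2\alpha/r-C\alpha^2(1+\theta)/r^2)\,e^T\Sigma e$. The choice $\alpha=r/(C(1+\theta))$ gives a factor $1-c(\delta)\mu$ for all large $s$. By Theorem \ref{thm:rmr}, the adaptive step improves this gap by at most a constant factor.
\end{remark}

\subsection{Convergence analysis}
Both lower bounds follow from the next statement.

\begin{proposition}\label{prop:W}
Under \eqref{eq:hyp}, there is a Lipschitz function $\Psi$ on the unit sphere such that $W(e)=|e_n|\exp\Psi(u)$, with $W(0)=0$, satisfies $\cP W\ge(1-C\mu)W$.
\end{proposition}

Put $\vartheta=10^{-3}\sqrt\delta$, and let $\theta_0=\theta_0(\delta)$ be a small constant. It is fixed last, and the constants in the four lemmas below do not depend on it. If $\theta\ge\theta_0$, then $D\gtrsim1+\theta$, and Lemma \ref{lem:mom} proves the proposition with $\Psi=0$. If $\theta<\theta_0$ and $\eps>\vartheta/4$, then $\mu\gtrsim1$, and the proposition is trivial for large $C$. Until its proof is complete, we assume that
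\[
\theta<\theta_0,\qquad\eps\le\vartheta/4,\qquad u_n\ne0 .
\]
In particular, $\tau>1/\theta_0$. A prime on a function of the state denotes its value at $u'$.

The letter $X$ denotes a random variable $X\ge1$, changing from line to line, whose $L^p$ norm is $\lesssim1$. Here $p$ is a fixed exponent, large enough for the finitely many uses of H\"older's inequality below. Each such variable is bounded by a polynomial in normalized Gaussian linear and quadratic forms and in $\tau/\chi^2$. Its required moments are therefore bounded once $\theta_0$ is small.

Let $\gamma=h^T\zeta+\zeta^T\Sigma\zeta$, so that $t=\gamma+h^T\zeta$ and $u^Tz=-\gamma$. We have
\begin{equation}\label{eq:shift}
\zeta^T\Sigma\zeta-\theta=\theta\Big(\frac{\tau}{\chi^2}-1\Big)+\frac{\xi^T\Sigma\xi-r}{\chi^2}.
\end{equation}
Moreover, $|\tau/\chi^2-1|\le X/\sqrt\tau$, $|\xi^T\Sigma\xi-r|\le X\sqrt T$, and $\|\Sigma\xi\|^2\le T+X\sqrt T$. For a deterministic vector $\ell$ and for $\bar z=h-\theta u$, it follows that
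\begin{equation}\label{eq:basic}
\begin{gathered}
|\ell^T\zeta|\le X\|P\ell\|/\sqrt\tau,\qquad |t-\theta|+|\gamma-\theta|\le X\sqrt{\bar N/\tau},\\
\|w\|^2\le3\nu+X/\tau,\qquad\|z-\bar z\|\le X\sqrt\nu,\qquad N\le X\bar N .
\end{gathered}
\end{equation}
Let $a_*=\bar z^T\Sigma\bar z/\|\bar z\|^2$. Since $\|\bar z\|^2=\bar N-\nu$ and $|a'-a_*|\le\min\{1,4\|z-\bar z\|/\|\bar z\|\}$,
\begin{equation}\label{eq:astar}
|a'-a_*|\le X\sqrt{\nu/\bar N}.
\end{equation}

As in Doob's $h$-transform, we weight each outcome by the size of the coordinate whose decay we want to bound. Let $\hP$ have density $\omega|Y|/Z$, and let $\hE$ be its expectation. Note that $\hP(z=0)=0$. The following lemma, proved in the Appendix, shows that this weighting distorts the noise only slightly.

\begin{lemma}\label{lem:tilt}
The density of $\hP$ has $L^2$ norm $\lesssim1$, and $Z\ge|u_n|\exp(-C_0\eps/D)$ with $C_0=C_0(\delta)$. For every $2$-Lipschitz function $\varphi$ on $[0,1]$,
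\[
|\hE[\zeta^T\varphi(\Sigma)u]|\lesssim\frac1\tau,\qquad
|\hE\zeta_1|\lesssim\frac1{\tau\sqrt D},\qquad
|\hE\gamma-\theta|\lesssim\nu .
\]
\end{lemma}

In particular, $\hP(\cdot)\lesssim\Pb(\cdot)^{1/2}$, and the variables $X$ also have bounded moments under $\hP$. We distinguish two kinds of spectra.

\textbf{Case I:} the eigenvalues $\lambda_j\ge\vartheta$ contribute at least half of $T_8$. The number $n_\vartheta$ of all eigenvalues $\lambda_j\ge\vartheta$ then satisfies $n_\vartheta\ge8$ and $n_\vartheta\gtrsim T$. We call these eigenvalues active and put $\mathcal K=[0,\vartheta/2]$.

\textbf{Case II:} the eigenvalues $\lambda_j<\vartheta$ contribute more than half of $T_8$. We call all eigenvalues $\lambda_j<\vartheta$ active and put $\mathcal K=[2\vartheta,1]$.

In both cases, the squares of the active eigenvalues have sum $\gtrsim T$ even after the five largest are removed. In Case II this follows from $5\vartheta^2\le T_8/4$.

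The first monotone quantity is Akaike's variance with a correction for the shift.

\begin{lemma}\label{lem:L}
Let $L=V-2\theta a$. There is a random variable $U\ge1$ with $\hP(U>v)\lesssim v^{-1/8}$ such that
\begin{equation}\label{eq:L}
\nu^{-1}\hE[L'-L]\ge\cG-C,\qquad
\cG:=\frac1{\bar N}\hE\Big[\frac{\one\{a'\in\mathcal K\}}{U}\Big].
\end{equation}
Moreover, $M\le XM'$.
\end{lemma}

\begin{proof}
Put $\alpha=a'+\gamma$ and $\Gamma=\|(\Sigma-\alpha)z-Nu\|^2/N$. From $z=(\Sigma-q)u+w$ we obtain
\begin{gather*}
\|(\Sigma-\alpha)z\|^2=N(V'+\gamma^2),\qquad u^T(\Sigma-\alpha)z=N-w^Tz-(q-\alpha)\gamma,\\
N-2w^Tz=V+t^2-\|w\|^2 .
\end{gather*}
Expanding $\Gamma$ and using $t-\gamma=h^T\zeta$ gives the identity
\begin{equation}\label{eq:id}
V'-V=\Gamma+2\gamma(a'-a)-\|w\|^2+(h^T\zeta)^2 .
\end{equation}
Hence $V\le V'+2|\gamma|+\|w\|^2\le V'+M/2+X\theta$ by \eqref{eq:basic}, and so $M\le XM'$. The identity also yields
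\[
L'-L\ge\Gamma-\|w\|^2+2(\gamma-\theta)(a'-a_*)+2(\gamma-\theta)(a_*-a).
\]
By \eqref{eq:basic} and \eqref{eq:astar}, the second and third terms are at most $X\nu$ in absolute value. The last term has $\hP$-mean $O(\nu)$ by Lemma \ref{lem:tilt}. Thus $\hE[L'-L]\ge\hE\Gamma-C\nu$.

Let $\Pi$ be the orthogonal projector onto $\{u,\Sigma u,\Sigma^2u\}^\perp$, and let $K_\beta=\Pi(\Sigma-\beta)\Sigma P$. Then
\[
\Gamma\ge\frac{\|K_\alpha\xi\|^2}{\chi^2N}.
\]
Let $\mathcal K^+$ be the closed $\vartheta/4$-neighborhood of $\mathcal K$. Each $\beta\in\mathcal K^+$ is at distance at least $\vartheta/4$ from the active eigenvalues, and $K_\beta$ differs from $(\Sigma-\beta)\Sigma$ by a matrix of rank at most four. Therefore $\sum_{j\ge2}\sigma_j^2(K_\beta)\gtrsim T$, and Lemma \ref{lem:ball} gives $\Pb(\|K_\beta\xi\|^2\le vT)\lesssim v$.

Take an $\eta$-net of $\mathcal K^+$ with $O(1/\eta)$ points, where $0<\eta<1$. Outside an event of probability $O(\eta^{1/2})$, we have $\|\Sigma\xi\|\le\eta^{-1/4}\sqrt T$ and $\|K_\beta\xi\|\ge2\eta^{3/4}\sqrt T$ at all net points. Then $\|K_\beta\xi\|\ge\eta^{3/4}\sqrt T$ throughout $\mathcal K^+$. It follows that
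\[
U=\max\Big\{1,\ \frac{N\chi^2}{\bar N\tau}\cdot\frac{T}{\min_{\beta\in\mathcal K^+}\|K_\beta\xi\|^2}\Big\}
\]
satisfies $\Pb(U>v)\lesssim v^{-1/4}$, which gives the stated tail under $\hP$.

If $a'\in\mathcal K$ and $|\gamma|\le\vartheta/4$, then $\Gamma\ge\nu/(U\bar N)$. If $|\gamma|>\vartheta/4$, then \eqref{eq:basic} forces $\tau\le X$, so that $\nu/\bar N\le\nu\tau\le X\nu$. In all cases $\Gamma+X\nu\ge\nu\one\{a'\in\mathcal K\}/(U\bar N)$, which proves \eqref{eq:L}.
\end{proof}

Write $\pi=\hP(a'\in\mathcal K)$. The tail bound for $U$ shows that, for each fixed $\pi_1>0$,
\begin{equation}\label{eq:gain}
\pi\ge\pi_1\quad\Longrightarrow\quad\cG\ge c(\delta,\pi_1)/M .
\end{equation}

In Case II, Lemma \ref{lem:L} provides no gain while the state stays near the bottom of the spectrum. The steps are then long and amplify $u_1$. The second monotone quantity records this amplification.

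\begin{lemma}\label{lem:Q}
In Case II, let $Q=u_1^2(\bar a-2\theta)_+$ and $F=\log(1+rQ)$. There are positive constants $C_1,c_1,\pi_0$, depending only on $\delta$, such that
\begin{align}
\theta^{-1}\hE[F'-F]&\ge-\cG-C_1/M&&\text{for all }u,\label{eq:F1}\\
\theta^{-1}\hE[F'-F]&\ge-\cG+c_1/M-C&&\text{if }a\le3\vartheta\text{ and }\pi\le\pi_0.\label{eq:F2}
\end{align}
\end{lemma}

\begin{proof}
Let $B=I-\Sigma$. We use throughout that $0\le F\le\log(1+r)\le r$ and
\[
Q'=\frac{z_1^2(\bar a'-2\theta)_+}{N},\qquad z_1=(\bar a-t)u_1+\zeta_1 .
\]
Let $K\ge10^5$ be a constant, to be chosen in Step 3.

\textbf{Step 1:} proof of \eqref{eq:F1} when $V\ge K\theta$. The constants in this step do not depend on $K$. Let $\cE$ be the event that $|t|$, $|w^TBu|$, $|h^Tw|$, and $\|w\|^2$ are all at most $10^{-4}V$. The vectors $P\Sigma Bu$ and $P\Sigma h$ have norm at most $\sqrt V$. Hence \eqref{eq:basic} and Markov's inequality give
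\begin{equation}\label{eq:bad}
\hP(\cE^c)\lesssim(\tau V)^{-2},\qquad r\,\hP(\cE^c)\lesssim\frac{\theta}{KV}.
\end{equation}
We have $-z^TBu=V+t\bar a-w^TBu$ and $N=V+2h^Tw+\|w-tu\|^2$. Since $B$ is positive semidefinite, $(z^TBu)^2\le N\bar a\bar a'$. On $\cE$ this gives $\bar a'\ge V/2$, and then $rQ'\ge(v+\tilde v)^2\exp(2l)$, where
\[
v=\sqrt{r\bar a}\,u_1,\quad \tilde v=\frac{\sqrt{r\bar a}\,\zeta_1}{\bar a-t},\quad
\exp(l)=\Big(1-\frac t{\bar a}\Big)\frac{V+t\bar a-w^TBu}{N}\sqrt{1-\frac{4\theta}V}.
\]
The parts of $\tilde v$ and $l$ that are linear in $\zeta$ are
\[
v_0=\sqrt{r/\bar a}\;\zeta_1,\qquad
l_0=-\frac{2h^T\zeta}{\bar a}+\frac{2\bar a\,h^T\zeta-w^TBu-2h^Tw}{V}.
\]
Since $\bar a\ge V$, \eqref{eq:basic} yields $|v_0|+|l_0|\le X\sqrt{\theta/V}$ and, on $\cE$,
\[
|\tilde v-v_0|+|l-l_0|\le X\theta/V .
\]
Lemma \ref{lem:tilt} and $D\ge V$ give $|\hE v_0|+|\hE l_0|\lesssim\sqrt r/(\tau V)\le\theta/V$.

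The function $(v,l)\mapsto\log(1+v^2\exp(2l))$ has bounded first and second derivatives on $\R\times[-1,1]$, and $F\le\log(1+v^2)$. By Taylor's formula,
\[
F'-F\ge c'v_0+c''l_0-X\theta/V\quad\text{on }\cE,
\]
where $c',c''$ are deterministic and $|c'|,|c''|\le2$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality, $\cE^c$ contributes $O(\theta/V)$ to the means of $F'-F$, $v_0$, and $l_0$. Thus $\hE[F'-F]\ge-C\theta/V$, and $V\ge M/2$ gives \eqref{eq:F1}.

\textbf{Step 2:} proof of \eqref{eq:F1} when $V<K\theta$. The constants in this step may depend on $K$. We claim that
\begin{equation}\label{eq:point}
F'-F\ge-\log X-\one\{a'\ge\tfrac12\}\log(1+\theta/\bar N).
\end{equation}
We may assume that $Q>0$. Then $\hat a:=\bar a-2\theta>0$, and $V>0$ by \eqref{eq:elem}. Since $|t-\theta|\le X\theta/\sqrt r$, the event $|t-\theta|>\theta/2$ forces $1+r\le X$, and \eqref{eq:point} holds there. So let $|t-\theta|\le\theta/2$. Then $\bar a-t\ge\bar a/4$ and
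\begin{equation}\label{eq:z1}
z_1^2\ge u_1^2\bar a^2/32-\zeta_1^2 .
\end{equation}
If $a'<1/2$, then $z_1^2\le4NQ'\le X\theta Q'$. As $Q\le u_1^2\bar a^2/\theta$ and $r\zeta_1^2\le X\theta$, we obtain $1+rQ\le X(1+rQ')$, as required.

For the remaining outcomes, put $J=h^TBh$. The Cauchy--Schwarz inequality gives $J\ge V^2/\bar a$. A direct expansion shows that
\begin{align*}
N(\bar a'-2\theta)={}&J+t^2\hat a+w^T(B-2\theta)w+2w^TBh\\
&+2(t-\theta)V+(2t-4\theta)h^Tw-2t\hat a\,h^T\zeta .
\end{align*}
The second line is at most $X\theta\sqrt{V/\tau}\le J/4+X\theta^2/(\tau V)$ in absolute value. Also, $2|w^TBh|\le X\sqrt{J/\tau}\le J/4+X/\tau$. In Case II, the form $\xi^T\Sigma^2(B-2\theta)\xi$ has mean at least $T_8/4-1$ and variance at most $2T$. Hence $w^T(B-2\theta)w\ge\nu/X-X/\tau$. Finally, $\nu\le\theta\le\bar a$ implies
\[
\frac{V^2}{\bar a}+\theta^2\hat a+\nu\ge\frac{\hat a(V^2+\theta^4+\nu^2)}{\bar a^2}\ge\frac{\hat a\bar N^2}{3\bar a^2}.
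\]
Together these estimates give
\begin{equation}\label{eq:form}
N(\bar a'-2\theta)\ge\frac{\hat a\bar N^2}{X\bar a^2}-\frac{X\bar N}{\tau V}.
\end{equation}
For nonnegative numbers, $(\alpha_1-\alpha_2)_+(\beta_1-\beta_2)_+\ge\alpha_1\beta_1-\alpha_2\beta_1-\alpha_1\beta_2$. We apply this to \eqref{eq:z1} and \eqref{eq:form}, and use $N\le X\bar N$ and $u_1^2\bar a^2\le V$. The result is
\[
Q\le XQ'+X\zeta_1^2/\theta+X/(\tau\bar N).
\]
Thus $1+rQ\le X(1+\theta/\bar N)(1+rQ')$, which proves \eqref{eq:point}.

Since $\log(1+\theta/\bar N)\le\log U+\theta/(U\bar N)$, we conclude that
\begin{equation}\label{eq:point2}
F'-F\ge-\log(XU)-\frac{\theta\,\one\{a'\in\mathcal K\}}{U\bar N},\qquad\hE[\log^2(XU)]\lesssim1 .
\end{equation}
As $\theta/M\ge1/(K+1)$, this gives \eqref{eq:F1}.

\textbf{Step 3:} proof of \eqref{eq:F2}. Let $a\le3\vartheta$ and $\pi\le\pi_0\le1/10$. On the event $\mathcal A=\{a'<\frac12,\ q\le\frac12,\ N\le\frac1{64}\}$ we have $z_1^2\ge u_1^2/8-\zeta_1^2$, and so
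\[
Q'\ge\frac{z_1^2}{4N}\ge u_1^2-8\zeta_1^2+\frac{z_1^2}{8N}.
\]
If $q>1/2$ or $N>1/64$, then \eqref{eq:basic} and $V\le a\le0.003$ force $\tau\le X$, so that $F\le r\le X\theta$. Hence, on $\{a'<1/2\}$,
\begin{equation}\label{eq:grow}
F'-F\ge\one_{\mathcal A}\log\Big(1+\frac{rz_1^2}{8N(1+ru_1^2)}\Big)-X\theta .
\end{equation}
Now $z_1=(\bar a-\theta)u_1+\xi_1/\chi-(t-\theta)u_1$. The variance of $\xi_1$ is at least $1/2$, and the last term is at most $X|u_1|/\sqrt\tau$ in absolute value. For small $\kappa$, a normal variable with mean $v$ and standard deviation $\sigma$ has modulus below $\kappa(|v|+\sigma)$ with probability $O(\kappa)$. Therefore, for small $\theta_0$, the three conditions
\[
\mathcal A,\qquad N\lesssim M,\qquad z_1^2\gtrsim u_1^2+1/\tau
\]
hold together with $\hP$-probability at least $1/2$. When they hold, the fraction in \eqref{eq:grow} is $\gtrsim\theta/M$. Thus
\[
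\hE[(F'-F)\one\{a'<\tfrac12\}]\ge c_2\theta/M-C\theta ,
\]
with $c_2$ independent of $K$ and $\pi_0$.

It remains to consider $\{a'\ge1/2\}$. Suppose first that $V\ge K\theta$. On $\cE$ we have $\|z-h\|\le\|h\|/50$, so $a'$ varies by less than $1/4$ on $\cE$. For large $K$ we have $\hP(\cE)>1/2>\pi$, so $a'<2\vartheta$ somewhere on $\cE$. Hence $\{a'\ge1/2\}\subset\cE^c$. By \eqref{eq:bad}, we can fix $K$ so large that this event contributes at least $-c_2\theta/(2M)$.

If $V<K\theta$, then by \eqref{eq:point2} the event contributes at least $-C\sqrt{\pi}-\theta\cG$. We choose $\pi_0$ so that $C\sqrt{\pi_0}\le c_2/(2K+2)$. This proves \eqref{eq:F2} with $c_1=c_2/2$.
\end{proof}

We can now control the average step size.

\begin{lemma}\label{lem:drift}
There is a Lipschitz function $\Phi$ on the unit sphere such that, whenever $u_n\neq0$,
\[
\hE[\Phi'-\Phi]\ge1/D-C .
\]
\end{lemma}

\begin{proof}
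\textbf{Case I:} It suffices to prove that
\begin{equation}\label{eq:caseI}
\hE[1/D']\lesssim1+\cG ,
\end{equation}
because Lemma \ref{lem:L} then allows $\Phi=K_1L/\nu-1/D$ with a large constant $K_1$. Put $\Sigma_0=\Sigma-\eps$, and let $\kappa$ be a small constant.

Suppose that $\bar z^T\Sigma_0\bar z+\nu<\kappa\bar N$. Then $a_*\le\eps+2\kappa$, and \eqref{eq:astar} gives $a'\le\vartheta/4+2\kappa+X\sqrt\kappa$. We fix $\kappa$ so small that this implies $\pi\ge1/2$. By Lemma \ref{lem:L} and \eqref{eq:gain},
\[
\hE[1/D']\le\hE[1/M']\lesssim1/M\lesssim\cG .
\]

Suppose instead that $\bar z^T\Sigma_0\bar z+\nu\ge\kappa\bar N$. Let $\Delta$ be the distance from $\Sigma_0^{1/2}w$ to the span of $\Sigma_0^{1/2}u$ and $\Sigma_0^{1/2}\Sigma u$. Then $z^T\Sigma_0z\ge\Delta^2$. The variable $\chi\Delta$ is the norm of the image of a standard Gaussian vector under a perturbation of $\Sigma_0^{1/2}\Sigma$ of rank at most three. Since $n_\vartheta-7\gtrsim T$, Lemma \ref{lem:ball} with $l=5$ gives $\Pb(\chi^2\Delta^2\le vT)\lesssim v^{5/2}$. So $\nu/\Delta^2$ is bounded in $L^{9/4}(\Pb)$. Now
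\[
\kappa\bar N\le2z^T\Sigma_0z+X\nu\le X\Big(1+\frac\nu{\Delta^2}\Big)z^T\Sigma_0z\le X\Big(1+\frac\nu{\Delta^2}\Big)\bar ND' .
\]
Hence $1/D'$ is bounded in $L^2(\Pb)$, and \eqref{eq:caseI} follows.

\textbf{Case II:} Let $\psi=\varphi_0(a)/M$, where $\varphi_0$ equals $0$ on $[0,2\vartheta]$, equals $1$ on $[3\vartheta,1]$, and is linear in between. From $M\le XM'$ we get $\hE\psi'\lesssim\sqrt\pi/M$. Put
\[
\Phi_0=K_1L/\nu+F/\theta-(C_1+1)\psi ,\qquad K_1\ge1 .
\]
Lemmas \ref{lem:L} and \ref{lem:Q} give
\[
\hE[\Phi_0'-\Phi_0]\ge(K_1-1)\cG-CK_1-\frac{C\sqrt\pi}{M}+\frac1M\cdot
\begin{cases}
1,&a\ge3\vartheta,\\
c_1,&a<3\vartheta,\ \pi\le\pi_0,\\
-C_1,&\text{otherwise},
\end{cases}
\]
with $C$ independent of $K_1$. Let $c_3=\min\{1,c_1\}/2$, and choose $\pi_1\le\pi_0$ with $C\sqrt{\pi_1}\le c_3$. If $\pi\le\pi_1$, the right-hand side is at least $c_3/M-CK_1$. By \eqref{eq:gain}, the same holds for $\pi>\pi_1$ once $K_1$ is large. Since $M\le D$, we may take $\Phi=\Phi_0/c_3$.

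In both cases $\Phi$ is Lipschitz, because $D\ge M\ge\theta>0$.
\end{proof}

{\em Proof of Proposition \ref{prop:W}}.
Let $\Psi=C_0\eps\Phi$. If $u_n=0$, then $W(e)=0$ and there is nothing to prove. Otherwise, Lemmas \ref{lem:step}, \ref{lem:tilt}, and \ref{lem:drift} and Jensen's inequality give
\[
\frac{\cP W(e)}{W(e)}=\frac{Z}{|u_n|}\,\hE\exp(\Psi'-\Psi)
\ge\exp\Big(-\frac{C_0\eps}D+C_0\eps\Big(\frac1D-C\Big)\Big)\ge1-C_0C\eps .
\]
Since $\eps\le2\mu$, the proposition follows. \endproof

{\em Proof of Theorem \ref{thm:rmr}}.
Let $C$ be as in Proposition \ref{prop:W} and put $\varrho=1-2C\mu$. For the lower bounds we may assume that $\varrho>0$. We have $\cP W>\varrho W$ wherever $W>0$. If $e\ne0$ and $W(e)=0$, then $Y=-\eps\zeta_n/q$ is almost surely nonzero, so the strict inequality holds there too. By compactness and \eqref{eq:ulln}, almost surely for all large $s$,
\begin{equation}\label{eq:sub}
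\cP_sW(e)>\varrho W(e)\quad\text{for all }e\ne0 .
\end{equation}
Thus $\E W(e^{(k)})\ge\varrho^{k-1}\cP_sW(e^{(0)})>0$. Since $W(e)\le\|e\|\exp(\max\Psi)$, Jensen's inequality shows that the lower limit in \eqref{eq:main} is at least $\varrho^2\ge1-4C\mu$.

The supremum in \eqref{eq:finite} is submultiplicative in $k$, by the Markov property. Its $k$th root is therefore at least the limit of these roots, which is at least $\varrho^2$. This proves both lower bounds after renaming $C$.

For the upper bounds, $\|e\|^2-\|R_i(e)\|^2\ge e^TH_ie/\|H_i\|$ gives $\E\|e^{(k)}\|^2\le\bar\rho^{\,k}\|e^{(0)}\|^2$. As $s\to\infty$, the matrix in \eqref{eq:rhobar} converges almost surely to
\[
\frac1{\tau r}\,\E\Big[\frac{\tr H_1}{\|H_1\|}H_1\Big].
\]
Fix a unit vector $e$. By Lemma \ref{lem:ball} with $l=1$, each of the inequalities $e^TH_1e\ge c\tau\eps$ and $\tr H_1\ge c\tau r$ holds with probability at least $0.9$. Chevet's inequality \cite[Section 8.7]{Ver} gives $\E\|A_1\|\le C(\sqrt\tau+\sqrt r)$, so $\|H_1\|\le C(\tau+r)$ with probability at least $0.9$. All constants here are absolute. Hence the least eigenvalue of the limit is at least an absolute multiple of $\tau\eps/(\tau+r)=\mu$. \endproof

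{\em Proof of Theorem \ref{thm:ermr}}.
Again let $\varrho>0$, and take $s$ so large that \eqref{eq:sub} holds and $A$ has full column rank. If $y^{(0)}=b_N$, then $y^{(k)}=b_N$ for all $k$. In this case ERMR is RMR for $Ax=b_R$, and Theorem \ref{thm:rmr} applies.

In general, put $d^{(k)}=A^\dag(b-y^{(k)})-x^*$. This sequence depends neither on $x^{(0)}$ nor on the row indices. Since $b-y^{(k+1)}\in\mathcal R(A)$,
\[
e^{(k+1)}-d^{(k+1)}=R_i(e^{(k)}-d^{(k+1)}).
\]
We use nothing else about the column iteration, so the normalization of $\Sigma$ is harmless.

If $\limsup(\E\|e^{(k)}\|)^{1/k}\ge\varrho$ for every $x^{(0)}$, we are done. Suppose that this fails for one $x^{(0)}$. The $k$th step has length at least $\|A_i(e^{(k)}-d^{(k+1)})\|/\|A_i\|$, and $v\mapsto\sum_ip_i\|A_iv\|/\|A_i\|$ is a norm. Hence
\[
\E\|d^{(k+1)}\|\le C_A\big(\E\|e^{(k)}\|+\E\|e^{(k+1)}\|\big)
\]
with $C_A$ depending on $A$. Therefore $\Lambda:=\sum_k\varrho^{-k}\E\|d^{(k+1)}-d^{(k)}\|$ is finite.

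The function $W$ is positively homogeneous and Lipschitz on the unit sphere, so it is Lipschitz on $\R^n$. For every $x^{(0)}$, \eqref{eq:sub} now gives
\[
\varrho^{-k}\,\E W(e^{(k)}-d^{(k)})\ge W(e^{(0)}-d^{(0)})-\Lambda\operatorname{Lip}(W).
\]
The right-hand side is positive on a nonempty open set of vectors $x^{(0)}$. Since $\varrho^{-k}\E\|d^{(k)}\|\to0$, we have $\liminf\varrho^{-k}\E\|e^{(k)}\|>0$ on this set. Jensen's inequality completes the proof. \endproof

\subsection{Computational complexity}
In the setting of Theorem \ref{thm:rmr}, suppose that $C\mu\le1/2$, and let $0<\eta\le1/2$. By \eqref{eq:finite}, the least number of RMR iterations that reduces the mean-square error by the factor $\eta$ from every initial vector is
\[
\Theta_\delta\Big(\Big(\frac{\lambda_1}{\lambda_n}+\frac{\tr\Sigma}{\tau\lambda_n}\Big)\log\frac1\eta\Big).
\]
The iteration count thus falls in proportion to $1/\tau$ until $\tau$ reaches $\tr(\Sigma)/\lambda_1$. Beyond that size its order stays the same, and the number of rows read grows linearly in $\tau$.

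\section{Examples}\label{sec:ex}

\begin{example}\rm
The synthetic matrices in \cite{DSS,WLWZ} have the form $A=U_0D_0V_0^T$. Here $U_0$ is the orthogonal factor in the thin QR factorization of a standard Gaussian matrix $G$, the matrix $D_0$ is positive diagonal, and $V_0$ has orthonormal columns. Fix $D_0$, $V_0$, and $\tau$, and consider initial vectors in $\mathcal R(A^T)$. After absorbing column signs into $V_0$, we have $\sqrt m\,AV_0=GE_mD_0$ with $E_m\to I$ almost surely.

The map $R_i(e)$ is jointly continuous in $e$ and in the invertible factor $E_m$. The uniform law of large numbers, applied over a compact neighborhood of $I$ as well, shows that \eqref{eq:ulln} and the limit of \eqref{eq:rhobar} are unchanged. So both theorems hold for these matrices, for all large $m$, with $\Sigma=D_0^2$. If at least eight singular values are at least half of the largest, then $\delta=1/16$ and all constants are absolute.
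\end{example}

\begin{example}\rm
The power law $\lambda_j=j^{-p}$ with $p\ge0$ and $n\ge8$ satisfies \eqref{eq:hyp} with $\delta=8^{-2p}$. The condition also allows a strong outlier. If $n\ge14$, $\lambda_1=1$, and all other eigenvalues are at least $n^{-1/2}$, then $\delta=1/2$, although $\lambda_1/\lambda_2$ can be as large as $\sqrt n$.
\end{example}

\begin{example}\rm
Some condition on the spectrum is needed. The plane is already exceptional for the Gaussian Kaczmarz method \cite{GR}, and the same is true here. Let $n=\tau=2$ and $\Sigma=\operatorname{diag}(1,\eps)$; all constants below are absolute.

If $|u_1|\le3/4$, the event $\{1\le\chi\le2,\ |\chi g_1|\le\sqrt\eps\}$ has probability $\gtrsim\sqrt\eps$. On it $\omega\gtrsim1$, $q\lesssim\eps$, and $\|e\|^2-\|e'\|^2=e^T\Sigma e/q\gtrsim\|e\|^2$. If $|u_1|>3/4$, then on $\{1\le\chi\le2,\ \|\xi\|\le0.01\}$ we have $\omega\gtrsim1$, and $u'\perp g$ gives $|u_1'|\le3/4$. Hence two steps of $\cP$ contract the mean-square error by a factor at most $1-c\sqrt\eps$. By \eqref{eq:ulln}, the same holds for $\cP_s$ with large $s$ and a smaller $c$. As $\mu\le\eps$, the lower bound in \eqref{eq:main} cannot hold for all $\Sigma$ with one constant.
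\end{example}

\section{Conclusions}\label{sec:con}
We have determined the mean-square convergence gap of RMR, up to a constant depending on $\delta$, for sufficiently tall Gaussian matrices whose covariance satisfies \eqref{eq:hyp}. For every block size, the gap has order $\lambda_n/(\lambda_1+\tr(\Sigma)/\tau)$, and ERMR admits no guarantee of a better order. On these matrices, averaging over the blocks as in \eqref{eq:rhobar} is the only improvement in order that the row factor of \cite{WLWZ} admits. The adaptive step removes the need to tune a step size, but it improves on the tuned constant step by at most a bounded factor.

We have not estimated the required number of blocks, and we have not optimized $C(\delta)$ or the index eight in \eqref{eq:hyp}. The lower bounds concern the mean square rather than individual trajectories, and they do not address the sharpness of the column factor $\rho_2$.

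\section{Appendix}
We first record a standard small-ball estimate, and then prove Lemmas \ref{lem:mom} and \ref{lem:tilt}.

\begin{lemma}\label{lem:ball}
Let $\tilde\xi$ be a centered Gaussian vector whose covariance has eigenvalues $m_1\ge m_2\ge\cdots$ with $\sum_{j\ge l}m_j\ge\kappa>0$. For $v>0$,
\[
\prod_j(1+2vm_j)^{-1/2}\le(1+2v\kappa/l)^{-l/2},\qquad
\Pb(\|\tilde\xi\|^2\le v\kappa)\le C_l\,v^{l/2},
\]
where $C_l$ depends only on $l$.
\end{lemma}

\begin{proof}
Split the indices into residue classes modulo $l$. In each class, the sum of the $m_j$ is at least $m_l+m_{2l}+\cdots\ge\kappa/l$, so the product of the factors $1+2vm_j$ is at least $1+2v\kappa/l$. This proves the first inequality. Its left-hand side equals $\E\exp(-v\|\tilde\xi\|^2)$, and the second follows from Markov's inequality applied to $\exp(-\|\tilde\xi\|^2/(v\kappa))$.
\end{proof}

{\em Proof of Lemma \ref{lem:mom}}.
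Write
\[
S_0:=\chi^2(q-\eps)=\|(\Sigma-\eps)^{1/2}(\chi u+\xi)\|^2+\eps\|\xi\|^2 .
\]
Given $\chi$, this is the squared norm of a Gaussian vector whose mean has squared norm $\chi^2(a-\eps)$. The nonzero eigenvalues $m_j$ of its covariance are those of $P\Sigma P$, so $\lambda_{j+1}\le m_j\le1$. Hence
\[
\E[\exp(-vS_0)\mid\chi]\le\prod_j(1+2vm_j)^{-1/2}\exp\Big(-\frac{v\chi^2(a-\eps)}{1+2v}\Big).
\]
We average over $\chi$ and use Lemma \ref{lem:ball} with $l=7$, together with \eqref{eq:tails}. Since $\tau D=r+\tau(a-\eps)$ and $r\ge1$,
\[
\E\exp(-vS_0)\le(1+cvr)^{-7/2}\exp\big(-c\tau(a-\eps)\min\{v,1\}\big)\lesssim(1+v\tau D)^{-7/2}.
\]
The first claim follows from $\E S_0^{-3}=\frac12\int_0^\infty v^2\,\E\exp(-vS_0)\,dv$.

For the second claim, put $S=\chi^2q\ge S_0$ and $\omega_0=(\tau-1)(r-a)/(\tau r)\in[0,1]$. Then
\[
\E[\omega Y]=u_n-\eps\Big(\frac{u_n}r+\omega_0u_n\E\frac{\chi^2}{S}+\omega_0\E\frac{\chi\xi_n}{S}\Big).
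\]
We have $1/r\le2/D$ and $\E[\chi^2/S]\lesssim1/D$. It remains to show that $|\E[\chi\xi_n/S]|\lesssim|u_n|/D$. This is trivial if $|u_n|=1$.

Otherwise, let $f$ be the last column of $P$, normalized, and write $\xi=\xi_ff+\xi^\perp$ with $\xi^\perp\perp f$. Let $\tilde S$ be obtained from $S$ by changing the sign of $\xi_f$. Since $\xi_n=(1-u_n^2)^{1/2}\xi_f$ and $\xi^\perp_n=0$,
\[
\xi_n(\tilde S-S)=4u_n\xi_f^2\big(\chi(a-\eps)+h^T\xi^\perp\big).
\]
By symmetry, H\"older's inequality, and $\tau D\ge1$,
\[
\Big|\E\frac{\chi\xi_n}S\Big|=\frac12\Big|\E\frac{\chi\xi_n(\tilde S-S)}{S\tilde S}\Big|\lesssim\frac{|u_n|\tau}{(\tau D)^2}\le\frac{|u_n|}D .
\]
The claim follows from $Z\ge|\E[\omega Y]|$. \endproof

{\em Proof of Lemma \ref{lem:tilt}}.
Put $\bar q=a+\theta=D+\eps$ and $\sigma=\sqrt{(1-u_n^2)/\tau}$, and define
\[
\bar Y=\frac{D|u_n|+\eps\sigma}{\bar q},\qquad
Y^\circ=\frac{Du_n-\eps\xi_n/\sqrt\tau}{\bar q},\qquad
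\Xi=\max\Big\{1,\frac{\tau D}{S_0}\Big\}.
\]
Then $|Y^\circ|\le X\bar Y$ and $1/q\le X\Xi/\bar q$, and $\|\Xi\|_{L^3}\lesssim1$ by Lemma \ref{lem:mom}. From \eqref{eq:basic} we have $|q-\bar q|\le X\sqrt{D/\tau}$. Since $\eps\le\bar q$ and $D\le\bar q\le 2$,
\[
|Y-Y^\circ|\le\frac{\eps|g_n||q-\bar q|}{q\bar q}+\frac{\eps|\zeta_n-\xi_n/\sqrt\tau|}{\bar q}\le\frac{X\Xi\bar Y}{\sqrt{\tau D}} .
\]
Also, $|\omega-1|=|\chi^2q-\tau\bar q+a|/(\tau r)\le X/\sqrt\tau$. Thus
\begin{equation}\label{eq:approx}
\big\|\,\omega|Y|-|Y^\circ|\,\big\|_{L^2}\lesssim\bar Y/\sqrt{\tau D}.
\end{equation}

Next we show that $Z\gtrsim\bar Y$. The event $\{\operatorname{sign}(u_n)\xi_n\le-\sqrt\tau\sigma,\ \chi^2\le2\tau\}$ has probability at least $0.07$. Outside an event of probability $0.01$, we have $q-\eps\gtrsim D$ and $q\lesssim\bar q$. When all these conditions hold,
\[
|Y|=\big((q-\eps)|u_n|+\eps|\zeta_n|\big)/q\gtrsim\bar Y .
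\]
Moreover, $\omega\ge\omega_0\gtrsim1$, since $r\ge1+\delta$ and $\tau\ge2$. So $Z\gtrsim\bar Y$, and \eqref{eq:approx} gives the $L^2$ bound for the density.

If $\eps/D$ is below a small constant, Lemma \ref{lem:mom} gives $Z\ge|u_n|\exp(-C_0\eps/D)$. Otherwise the same bound follows, for large $C_0$, from $Z\gtrsim\bar Y\ge|u_n|/(1+\eps/D)$.

Let $\ell\perp u$ be deterministic. The variable $|Y^\circ|$ is a function of $\xi_n$ with Lipschitz constant $\eps/(\sqrt\tau\bar q)$, and $\E[\xi_n\ell^T\xi]=\ell_n$. Gaussian integration by parts gives $|\E[|Y^\circ|\ell^T\zeta]|\lesssim|\ell_n|/(\tau\bar q)$. Together with \eqref{eq:approx} and $Z\gtrsim\bar Y$, this yields
\[
|\hE[\ell^T\zeta]|\lesssim\frac{|\ell_n|}{\tau D|u_n|}+\frac{\|\ell\|}{\tau\sqrt D}.
\]
For $\ell=P\varphi(\Sigma)u$ we have $\|\ell\|\le2\sqrt V$ and $|\ell_n|\le2(a-\eps)|u_n|$, which gives the first mean estimate. For the first column $\ell$ of $P$ we have $\|\ell\|\le1$ and $|\ell_n|=|u_1u_n|\le\sqrt{2D}\,|u_n|$, which gives the second.

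Finally, $Y^\circ$ is independent of $\chi$ and $\E[\tau/\chi^2]=\tau/(\tau-2)$. By \eqref{eq:approx},
\[
\theta\,\big|\hE[\tau/\chi^2-1]\big|\lesssim\frac{\theta}{\tau\sqrt D}\lesssim\frac1\tau .
\]
The last term in \eqref{eq:shift} is at most $X\sqrt T/\tau\le X\nu$ in absolute value, and $|\hE[h^T\zeta]|\lesssim1/\tau$. Hence $|\hE\gamma-\theta|\lesssim\nu$. \endproof

\end{document}
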